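# ACTIVATION TAILS SPLIT THE IMPLICIT BIAS OF FAILED TRAINING INTO THREE REGIMES: TWO-LAYER SMOOTHED-RELU NETWORKS ON SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max-margin theorems for neural networks usually assume that training has already fitted the data. We remove this assumption for logistic gradient flow on linearly separable data, including linearly independent inputs with arbitrary labels. The network has one hidden layer of any width, both layers are trained, and there is no output bias. The activation is a regular, strictly increasing smoothing of ReLU whose negative tail decays like $\exp(-|z/\kappa|^\alpha)$.

From every initialization, each example is either learned, with diverging margin, or missed, with vanishing logit. If some example is learned, the parameters converge after logarithmic normalization, and we derive the equations satisfied by the limit. When an example is also missed, there are three regimes. For $\alpha>2$, the limit obeys ReLU stationarity and balance equations. For $\alpha=2$, the tails add margin constraints at leading order. For $\alpha<2$, which includes softplus, the missed examples set the scale: hidden weights grow like $(\log t)^{1/\alpha}$, readouts become negligible, and every normalized margin tends to zero.

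Each regime occurs on an open set of initializations of a network able to fit its data. The theorem also holds on arbitrary data along trajectories whose gradient contributions do not cancel. For Gaussian smoothing and linearly independent inputs, outside a null set of initializations, every limit with nonzero readouts is a KKT point of the tail-constrained margin problem.

## 1 QUESTION AND CONTRIBUTION

What is the implicit bias of a smooth ReLU network that does not fit its training set? A recent paper [1] shows that the ReLU homogenization can give the wrong answer. For Gaussian smoothing and an eight-point task, it constructs an open basin in which the activation tails of two missed examples constrain the leading parameters. This leaves open whether such constraints govern failed training in general, and what happens for other tails.

We answer both questions for two-layer gradient flow on linearly separable data. Theorem 1 covers every width and every initialization, for increasing activations of any tail exponent $\alpha>0$. The Gaussian case turns out to be critical. Lighter tails leave no trace in the limiting equations. With heavier tails, a single missed example changes the growth rate of the parameters and removes the max-margin bias, however small its probability weight.

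**Relation to previous work.** Lyu and Li [2] and Ji and Telgarsky [3] prove margin stationarity and directional convergence for homogeneous networks. Cai et al. [4] extend these results to near-homogeneous networks, with a limit described by the homogenization. All three require a time at which every example is classified correctly. Kunin et al. [5] show that quasi-homogeneous models minimize the norm of their fastest-growing parameters, assuming separation and normalized convergence. Our heavy-tail regime has a similar asymmetry, caused here by missed examples. Positive-risk implicit bias is understood for linear predictors [6], and minima at infinity are known in several networks [7; 8]. On separable data, leaky ReLU networks trained with hinge loss fit the sample, whereas ReLU networks have local minima with inactive examples [9].

The idea of treating activation tails as margin constraints comes from [1]. Testing a neuron's gradient against a linear separator goes back to Gori and Tesi [10]. We also use the monotone margin of [2], a correction to it in the spirit of [4], a Kurdyka–Łojasiewicz inequality of [3], and a standard invariant-cone argument of the kind underlying saddle avoidance [11]. The new steps are the partition of the examples, an Euler identity that tolerates tails of both signs, and a bound on the readouts under heavy tails.

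## 2 MODEL AND RESULT

Fix finitely many examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with probabilities $p_i>0$, and a width $m\ge1$. With $\Theta=(a_j,w_j)_{j\le m}$ and $\ell(q)=\log(1+e^{-q})$, put

$$f_\Theta(x)=\sum_j a_j\phi(w_j^\top x),\qquad q_i=y_if_\Theta(x_i),\qquad L=\sum_ip_i\ell(q_i),\qquad \dot\Theta=-\nabla L. \tag{1}$$

Hidden biases can be included by appending a constant coordinate to the inputs.

Throughout, $\phi\in C^2(\mathbb R)$ satisfies $\phi>0$, $0<\phi'\le1$ and $|\phi''(z)|\le C(1+|z|)^C\phi'(z)$. It is definable in an o-minimal structure containing the exponential. For some *tail exponent* $\alpha>0$, *tail scale* $\kappa>0$ and $\eta>0$,

$$\phi'(z)=1+O(z^{-\eta})\quad(z\to+\infty),\qquad \frac{|z|\phi'(z)}{\phi(z)}=\alpha\Big|\frac z\kappa\Big|^\alpha\big(1+O(|z|^{-\eta})\big)\quad(z\to-\infty). \tag{2}$$

Softplus $\tau\log(1+e^{z/\tau})$ has $(\alpha,\kappa)=(1,\tau)$. Gaussian-smoothed ReLU, the convolution of ReLU with $N(0,\tau^2)$, has $(2,\sqrt2\tau)$. Convolution with a density proportional to $e^{-|z/\kappa|^\alpha}$ realizes every pair. These examples are definable by [12].

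Write $z_{ji}=w_j^\top x_i$ and $r_i=p_i/(1+e^{q_i})$. The *force* of example $i$ on neuron $j$ is $F_{ji}=r_i|a_j|\phi'(z_{ji})$, so that

$$\dot a_j=\sum_ir_iy_i\phi(z_{ji}),\qquad \dot w_j=\operatorname{sign}(a_j)\sum_iF_{ji}y_ix_i. \tag{3}$$

Call a trajectory *non-cancelling* if, for some $C$ and all large $t$,

$$\sum_{j,i}F_{ji}\le C\|\nabla L\|. \tag{4}$$

**Lemma 1 (No cancellation).**

*(a) If the data are linearly separable, meaning that some $\bar w$ has $y_i\bar w^\top x_i>0$ for all $i$, then every trajectory is non-cancelling.*

*(b) On arbitrary data, suppose that $\|\Theta\|\to\infty$ and that the examples split into two fixed sets. On the first, $q_i\ge c\|\Theta\|^2$ eventually. On the second, $z_{jb}\le-c\|\Theta\|$ eventually for all $j$, and the total force of the pairs with $a_jy_b>0$ is $o(1)$ times that of the pairs with $a_jy_b<0$. Then the trajectory is non-cancelling.*

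Part (b) includes the basin of [1], by the gate and tail gaps in its Appendix B. The factor $1/m$ used there is removed by rescaling $\Theta$, $\tau$ and time.

Let $\mathcal G=\{i:q_i\to+\infty\}$ be the *learned* examples and $\mathcal B=\{b:q_b\to0\}$ the *missed* examples. Put

$$P_{\mathcal B}=\sum_{b\in\mathcal B}p_b,\qquad \beta=\begin{cases}\min(\alpha,2),&\mathcal B\ne\emptyset,\\2,&\mathcal B=\emptyset,\end{cases}\qquad \kappa_*=\begin{cases}\kappa,&\alpha\le2,\\0,&\alpha>2.\end{cases}$$

Let $f^{\rm ReLU}_\Theta$ denote the network with $\phi(z)$ replaced by $[z]_+$.

**Theorem 1 (Limiting profiles without fitting).** *Consider any trajectory on linearly separable data, or any non-cancelling trajectory on arbitrary data. Every example is learned or missed. Suppose that $\mathcal G\neq\emptyset$, equivalently that the loss drops below $\log2$. Then*

$$L(\Theta(t))-P_{\mathcal B}\log2=t^{-1+o(1)},\qquad \frac{\Theta(t)}{(\log t)^{1/\beta}}\longrightarrow\Theta_*=(A_j,W_j)_j\ne0. \tag{5}$$

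*There are signs $\sigma_j$, those of $a_j$ along a sequence of times tending to infinity, and numbers $c_{ji}\ge0$ such that, with $\nu_{jb}=-\sigma_jy_bc_{jb}$,*

$$W_j=\sigma_j\sum_ic_{ji}y_ix_i,\qquad \|W_j\|^2-A_j^2=\kappa_*\sum_{b\in\mathcal B}\nu_{jb}. \tag{6}$$

*If $W_j=0$, then $A_j=0$. If $W_j\ne0$, then*

$$W_j^\top x_b\le-\kappa_*\quad\text{for all }b\in\mathcal B,\quad\text{with equality whenever }c_{jb}>0. \tag{7}$$

*For $i\in\mathcal G$, we have $c_{ji}=0$ whenever $W_j^\top x_i<0$, and some neuron has $W_j\ne0$, $\sigma_j=y_i$ and $W_j^\top x_i\ge0$. In addition:*

*(a) If $\beta=2$, then $y_if^{\rm ReLU}_{\Theta_*}(x_i)\ge1$ on $\mathcal G$. There are $\lambda_i\ge0$, vanishing where this inequality is strict, and subgradients $u_{ji}$ of ReLU at $W_j^\top x_i$, with*

$$c_{ji}=\lambda_i|A_j|u_{ji}\quad(i\in\mathcal G),\qquad A_j^2=A_j\sum_{i\in\mathcal G}\lambda_iy_i[W_j^\top x_i]_+. \tag{8}$$

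*(b) If $\beta<2$, then every $A_j$ is zero, and $\|a(t)\|=O(\|\Theta(t)\|^{1-\delta})$ for some $\delta>0$.*

Call a pair $(j,b)$ *harmful* if $\sigma_jy_b=-1$ and *helpful* otherwise. In case (a), the equations should be compared with the program

$$\min\ \tfrac12\|\Theta\|^2\quad\text{subject to}\quad y_if^{\rm ReLU}_\Theta(x_i)\ge1\ \ (i\in\mathcal G),\qquad w_j^\top x_b\le-\kappa_*\ \ (j\le m,\ b\in\mathcal B). \tag{9}$$

After deleting zero neurons and holding zero readouts fixed, (6)–(8) are its Clarke KKT conditions, except that a helpful pair may carry a negative multiplier $\nu_{jb}$. Section 5 addresses this exception.

## 3 WHY THE TAIL EXPONENT MATTERS

Reducing the loss of a learned example to $1/t$ takes parameters of size $(\log t)^{1/2}$. Reducing a tail to $1/t$ takes hidden weights of size $(\log t)^{1/\alpha}$. The larger requirement sets the scale. One dataset exhibits all three outcomes.

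**Proposition 1 (Open basins in every regime).** *Let $m=2$, $y=(+1,-1,+1,-1)$, $x_i=(i-\tfrac52,\,1,\,y_i/25)$ and $p_i=1/4$. These data are separable and $\inf L=0$. For every activation as above, a nonempty open set of initializations has $\mathcal G=\{1,4\}$ and $\mathcal B=\{2,3\}$, and misclassifies an example at all times. The first neuron has the following limit.*

| Tail | Scale | Hyperplane $W_1^\top x=0$ | Balance |
|---|---|---|---|
| $\alpha>2$ | $(\log t)^{1/2}$ | contains the missed point $x_2$ | $\Vert W_1\Vert=A_1>0$ |
| $\alpha=2$ | $(\log t)^{1/2}$ | strictly separates $x_1$ and $x_2$ | $\Vert W_1\Vert>A_1>0$ |
| $\alpha<2$ | $(\log t)^{1/\alpha}$ | contains the learned point $x_1$ | $\Vert W_1\Vert>A_1=0$ |

ReLU gradient flow conserves $\|w_j\|^2-a_j^2$ [13]. As observed in [1], its divergent trajectories therefore have balanced limiting directions. By (6) and Proposition 1, all profiles on separable data share this property exactly when $\alpha>2$.

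### 3.1 HEAVY TAILS REMOVE THE MARGIN BIAS

**Corollary 1 (Missed examples set the hidden layer).** *In Theorem 1, let $\alpha<2$ and let $\mathcal G$ and $\mathcal B$ be nonempty. Then $f_\Theta(x)/\|\Theta\|^2\to0$ for every $x$. Every nonzero neuron has a harmful pair with $W_j^\top x_b=-\kappa$. If both labels occur in $\mathcal G$, then both occur in $\mathcal B$.*

*Moreover, suppose that a nonzero neuron has $c_{jb}=0$ on its helpful pairs. Then $W_j$ is the unique solution of*

$$\min\|W\|^2\quad\text{subject to}\quad W^\top x_b\le-\kappa\ \ (b\in\mathcal B),\qquad W^\top\Big(\sigma_j\sum_{i\in\mathcal G}c_{ji}y_ix_i\Big)\ge0. \tag{10}$$

Such a neuron separates the *missed* inputs from the origin with maximum margin, within one half-space supplied by the learned inputs. The basin of [1] learns examples of both labels and misses examples of only one. No non-cancelling softplus trajectory can do this.

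The same equations can force successful training.

**Corollary 2 (Heavy tails force memorization).** *Let $x_i=\tilde y_i\mu+\xi_i$, where $\tilde y_i=\pm1$ and $\xi_i\perp\mu$. Suppose that $k\ge1$ labels are flipped, $y_i=-\tilde y_i$, and that both labels occur among the remaining clean examples. Suppose that the Gram matrix $\Xi$ of the $\xi_i$ satisfies $\|\varsigma^{-2}\Xi-I\|_{\rm op}\le1/(5\sqrt k)$ for some $\varsigma>0$. If $\alpha<2$, every trajectory that learns all clean examples also learns all flipped examples.*

There is no restriction on width, initialization or signal strength. In contrast, ReLU networks trained with hinge loss on such mixtures have a regime in which the clean points are fitted and the flipped points deactivate every neuron [14]. The results of this section are proved in Appendix E.

## 4 HOW THE ARC-LENGTH ARGUMENT WORKS

Let $E=L-\lim_tL$ and $\rho=\log(1/E)$. Parametrize the trajectory by arc length $s$, and write a prime for $d/ds$.

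Appendix A uses (4) to show that $E$ decays faster than every power of $s$. The remaining dissipation is then too small for an example to alternate indefinitely between a large margin and a small logit. This fixes $\mathcal G$ and $\mathcal B$.

The excess loss is now approximately a sum of exponentials, of both signs and of two different degrees. Appendix B proves that, outside a set of finite length,

$$\langle\Theta,\Theta'\rangle=\beta\rho/\rho'+O(s^{1-\delta}). \tag{11}$$

Errors are measured against the speed of the flow, so helpful and harmful tails may nearly cancel in the loss. For $\alpha<2$, the identity also requires small readouts. We obtain this from a maximum over subsets of neurons whose maximizer always has a gap between large and small readouts.

Identity (11) makes $\rho/s^\beta$ almost increasing, and Appendix C deduces convergence. Appendix D takes limits of the forces at times when velocity and position align. It also shows that a nonzero limiting neuron cannot evade (7) by having a tiny readout.

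## 5 GENERIC INITIALIZATIONS IN THE GAUSSIAN CASE

A helpful pair with $c_{jb}>0$ creates an unstable direction. In the critical case, this instability recovers the program of [1] with multipliers of the correct sign.

**Theorem 2 (Nonnegative tail multipliers).** *Let $\phi$ be Gaussian-smoothed ReLU, and let the inputs be linearly independent. Outside a Lebesgue-null set of initializations, the following holds. If $\mathcal G\ne\emptyset$ and every $A_j\neq0$, then every $\nu_{jb}\ge0$, so $\Theta_*$ is a KKT point of (9).*

Appendix F first proves that the normalized velocity converges along the whole trajectory. It then compares pairs of trajectories with nearby limits.

## 6 SCOPE AND LIMITATIONS

Theorem 1 gives necessary conditions on the limit. It does not predict which examples a given initialization will miss, or assert that every solution of (6)–(8) is attained. Negative multipliers are excluded only in the setting of Theorem 2. On nonseparable data, (4) is an assumption.

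GELU and SiLU are not monotone and are not covered. Neither are output biases, deeper networks or discrete steps. The statements are asymptotic in $\log t$, with constants that depend on the trajectory. All results are analytical, and no computation is used.

## A THE PARTITION INTO LEARNED AND MISSED EXAMPLES

Positive constants $c,C,\delta$ may change between lines. "Late" means for all sufficiently large $t$. We may take $\eta<\min(\alpha,1/2)$. Write $\langle z\rangle=1+|z|$. Integrating (2) gives

$$\log\phi(z)=-|z/\kappa|^\alpha(1+O(|z|^{-\eta})),\qquad\log\phi'(z)\sim-|z/\kappa|^\alpha\qquad(z\to-\infty), \tag{12}$$

$$\phi\le C\langle z\rangle\phi',\qquad|z\phi'-\phi|+|\phi-[z]_+|\le C\langle z\rangle^{1-\eta}\qquad(z\in\mathbb R), \tag{13}$$

$$\phi+|z\phi'-\alpha\phi\log\phi|\le C\langle z\rangle^{1-\eta}\phi'\qquad(z\le0). \tag{14}$$

Also $\phi'\ge c$ on $[0,\infty)$.

*Proof of Lemma 1.* For (a), equation (3) gives $|\bar w^\top\dot w_j|\ge c\sum_iF_{ji}$.

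For (b), expand $\langle\Theta,\dot\Theta\rangle$. By (13), an example of the first kind contributes
$$r_i\big(2q_i+O(\|\Theta\|^{2-\eta})\big)\ge c\|\Theta\|\sum_jF_{ji}.$$
By (14), a pair $(j,b)$ contributes $\operatorname{sign}(a_j)y_bF_{jb}z_{jb}(1+o(1))$. The negative contributions are negligible by hypothesis. Thus $\langle\Theta,\dot\Theta\rangle\ge c\|\Theta\|\sum F_{ji}$, which gives (4). □

Put $g=\|\nabla L\|$. Since $\int g^2dt\le L(\Theta(0))$, the flow exists for all $t\geq0$. Fix a non-cancelling trajectory and define

$$s=2+\|\Theta(0)\|+\int_0^tg\,dt\ \ge\ \|\Theta\|,\qquad E=L-\lim_tL,\qquad\rho=\log(1/E).$$

Unless the trajectory is constant, $g$ and $E$ are positive, $\|\Theta'\|=1$, $E'=-g$ and $\rho'=g/E$. By (4) and (13),

$$r_i|q_i|\le Csg. \tag{15}$$

**Lemma 2 (Partition and growth).** *Every example is learned or missed. If $\mathcal G\ne\emptyset$, then $s\to\infty$ and, at late times,*

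$$cs^\delta\le\rho\le Cs^\beta,\qquad E\le Cs^{1-\delta}g,\qquad g\ge e^{-Cs^\beta}. \tag{16}$$

*Proof.* If $s$ is bounded, $\Theta$ converges to a critical point. There $a=0$ by (4), so every example is missed. Assume from now on that $s\to\infty$.

*Quiet times.* Call a time *quiet* if $sg\le\sqrt E$. At a late quiet time, (15) splits the examples into two sets. On $B=\{b:|q_b|\le1\}$ we have $r_b\ge c$ and $|q_b|\le Csg$. On its complement $G$ we have $r_i\le Csg$, and hence $q_i\ge\rho/2-C$. Using (15) again,

$$D:=\sum_{i\in G}r_i\le Csg/\rho. \tag{17}$$

Thus $L=P_B\log2+O(\sqrt E)$. There are only finitely many subsets, so $\lim L=P_B\log2$ at every late quiet time. Put $H_j=-a_j\sum_{b\in B}r_by_b\phi(z_{jb})$ and $H=\sum_jH_j$. Expanding $\ell$ at $0$ and at $+\infty$ gives

$$E=D+H+O(s^2g^2). \tag{18}$$

The readout equation gives

$$a_j\dot a_j=a_j\sum_{i\in G}r_iy_i\phi(z_{ji})-H_j,\qquad\text{so}\qquad|H_j|\le C|a_j|s^2g. \tag{19}$$

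Call neuron $j$ *awake* if $z_{jb}\ge0$ for some $b\in B$, and *asleep* otherwise. Put $T_{jb}=r_b|a_j|\phi(z_{jb})$. By (4), (19) and (14),

$$\text{awake: }\ |a_j|\le Cg,\ \ |H_j|\le Cs^2g^2;\qquad\text{asleep: }\ |H_j|\le\sum_bT_{jb}\le Cs^{1-\eta}g. \tag{20}$$

Since $sg\le\sqrt E\le C/\rho$, these bounds yield

$$E\le Csg\,(\rho^{-1}+s^{-\eta}). \tag{21}$$

At a time that is not quiet, $E\le sg\sqrt E$. So (21) holds at all late times.

*Growth and partition.* Inequality (21) says that $\rho'\ge c\min(\rho,s^\eta)/s$. For $\delta\le\min(c,\eta)$, the function $\rho s^{-\delta}$ therefore cannot decrease while it is below one. Hence $\rho\ge cs^\delta$, and (21) gives $E\le Cs^{1-\delta}g$. Integration by parts gives
$$\int s^2g^2dt=-\int s^2\,dE<\infty.$$

Let $I$ be a compact interval not containing zero. While $q_i\in I$, (15) gives $sg\ge c_I$. Since $|\dot q_i|\le Csg$ always, both the time spent in $I$ and the variation of $q_i$ within $I$ are finite. Thus $q_i$ tends to $0$ or to $\pm\infty$, and bounded loss excludes $-\infty$. At late quiet times, $G=\mathcal G$ and $B=\mathcal B$.

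*Upper bound on $\rho$.* Take $i\in\mathcal G$. Since $1\le q_i\le Cs^2$, (15) gives $g\ge e^{-Cs^2}$. Also some $|a_j|\ge c/s$. If $b\in\mathcal B$, then $g\ge cF_{jb}\ge e^{-Cs^\alpha}$. In all cases $g\ge e^{-Cs^\beta}$. Integrating $E'=-g$ over $[s,s+1]$ gives $\rho\le Cs^\beta$. □

## B AN EULER IDENTITY WITH SIGNED TAILS

Assume $\mathcal G\ne\emptyset$ through Appendix D. Call $s$ *regular* if $\rho'\le s^3$. Since $\rho\le Cs^2$, integration by parts gives $\int^\infty\rho's^{-3}ds<\infty$. The irregular set therefore has finite length.

At late regular times, $g\le s^3E$ decays faster than every power of $s$. These times are quiet, so (17)–(20) apply.

Write $X\approx Y$ if, for some $\delta>0$, we have $|X-Y|\le Cs^{1-\delta}g$ at all late regular times. This relation survives multiplication by $\log s$. Each of $E$, $D$, $H_j$ and $s^Kg^2$, for fixed $K$, is $\approx0$. Moreover,

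$$0\le T\approx0\quad\Longrightarrow\quad T\log(T/E)\approx0. \tag{22}$$

Indeed, the absolute value is at most $E$ if $T\le E$, and at most $T\log(Cs^4)$ otherwise.

**Lemma 3 (Termwise identities).** *Put $M_j=a_j\sum_{b\in\mathcal B}r_by_bz_{jb}\phi'(z_{jb})$. For every $j$ and every $i\in\mathcal G$,*

$$r_iq_i\approx\rho r_i,\qquad r_ia_jz_{ji}\phi'(z_{ji})\approx r_ia_j\phi(z_{ji}),\qquad M_j\approx\alpha\rho H_j. \tag{23}$$

*If $\alpha>2$, then also $M_j\approx0$.*

*Proof.* The first relation follows from (22), because $q_i=\rho-\log(r_i/E)+O(1)$.

For the second, suppose that $z_{ji}\ge-\sqrt s$. Then (13) gives $|z\phi'-\phi|\le Cs^{1-\eta}\phi'$ at $z_{ji}$, and (4) applies. If $z_{ji}<-\sqrt s$, this difference decays faster than every power of $s$, while $r_i|a_j|\le Cs^2g$.

For the third, an awake neuron has $|M_j+H_j|\le C|a_j|s^{1-\eta}$ by (13). By (20), both $M_j$ and $\rho H_j$ are within the permitted error. For an asleep neuron with $a_j\ne0$, write
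$$\log\phi(z_{jb})=\log(T_{jb}/E)-\rho-\log|a_j|+O(1).$$
Equations (14), (20) and (22) then give
$$M_j\approx\alpha H_j(\rho+\log|a_j|).$$
If $|a_j|\ge s^{-4}$, then $|H_j\log|a_j||\le4|H_j|\log s$. Otherwise (19) bounds this product by $Cg$. It is negligible in both cases.

Finally let $\alpha>2$, and fix $\gamma\in(2/\alpha,1)$. For an asleep neuron, the terms of $M_j$ with $|z_{jb}|\le s^\gamma$ total $O(s^\gamma g)$. The others total $O(e^{-cs^{\alpha\gamma}})$, which is $O(g)$ by (16). □

Summing (23) over neurons and examples gives

$$\langle a,\dot a\rangle\approx\rho D,\qquad\langle w,\dot w\rangle\approx\rho D+\alpha\rho H. \tag{24}$$

**Lemma 4 (Small readouts).** *If $\beta<2$, then $\|a\|\le Cs^{1-\delta}$.*

*Proof.* Fix a late $s_0$ and a large $S$, and work on $[s_0,S]$. Constants will not depend on $S$. Put $\epsilon=(2-\beta)/(m+1)$ and $\theta_k=S^{1-k\epsilon}$ for $1\le k\le m+1$. Thus $S\theta_{m+1}=S^\beta$. Define

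$$V=\max_{J\subseteq\{1,\dots,m\}}\Big(\sum_{j\in J}a_j^2-\sum_{k\le|J|}\theta_k^2\Big).$$

This function is absolutely continuous. Almost everywhere, its derivative is that of a maximizing term. The empty set contributes derivative zero. If a maximizer $J$ has $k\ge1$ elements, removing or adding one element shows that

$$|a_j|\ge\theta_k\quad(j\in J),\qquad|a_j|\le\theta_{k+1}\quad(j\notin J).$$

At a regular time, (19) gives
$$\sum_{j\in J}a_j\dot a_j\approx\sum_{i\in\mathcal G}r_iq_i^J,\qquad q_i^J=y_i\sum_{j\in J}a_j\phi(z_{ji}).$$
If $z_{ji}<0$ for every $j\in J$, then $r_i|q_i^J|\le Cs^{1-\eta}g$ by (14). Otherwise (4) gives $r_i\le Cg/\theta_k$. In that case we use $q_i^J\le q_i+Cs\theta_{k+1}$, (23) and $\rho\le CS^\beta\le CS\theta_{k+1}$ to obtain

$$r_iq_i^J\le CgS\theta_{k+1}/\theta_k+Cs^{1-\delta}g\le C(S^{1-\epsilon}+S^{1-\delta})g.$$

After decreasing $\delta$, we have $V'\le CS^{1-\delta}$ at almost every regular time. On the irregular set, which has finite length, $V'\le2S$. Hence $V(S)\le CS^{2-\delta}$. Taking $J=\{1,\dots,m\}$ gives $\|a(S)\|^2\le V(S)+m\theta_1^2$. □

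We can now prove (11). By (18), $\rho E\approx\rho D+\rho H$. There are three cases.

- If $\mathcal B=\emptyset$ or $\alpha=2$, then (24) gives $\langle\Theta,\dot\Theta\rangle\approx2\rho E$.
- If $\alpha>2$, then $\rho H\approx0$ by Lemma 3, with the same conclusion.
- If $\beta<2$, then $\rho D\approx\langle a,\dot a\rangle\approx0$ by Lemma 4, so $\langle\Theta,\dot\Theta\rangle\approx\alpha\rho E$.

Dividing by $g$ gives, at late regular times,

$$\langle\Theta,\Theta'\rangle=\frac s\omega+O(s^{1-\delta}),\qquad\omega:=\frac{s\rho'}{\beta\rho}. \tag{25}$$

## C CONVERGENCE OF THE PROFILE

Fix $\delta$ as in (25), and write $R=\|\Theta\|$.

**The radius.** The left side of (25) is at most $s$, so $\omega\ge1-Cs^{-\delta}$ at regular times. This also holds at irregular times, where $\omega\ge cs^2$. The function $\log(\rho/s^\beta)$ has derivative $\beta(\omega-1)/s$ and is bounded above by (16). It therefore converges to a finite limit, and

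$$\int^\infty|\omega-1|\,\frac{ds}s<\infty. \tag{26}$$

By (25), (26) and the finite length of the irregular set, $(R^2/2)'=s(1+\varepsilon(s))$ with $\int^\infty|\varepsilon|\,ds/s<\infty$. Integration and dominated convergence give $R/s\to1$. Hence $R/\rho^{1/\beta}\to N$ for some $N\in(0,\infty)$.

**The direction.** We use the following result from [3, Section 3.1], stated here for $C^1$ functions.

> Let $\psi$ be a definable $C^1$ function on an open subset of $\{\|x\|>1\}$, and let $c,\eta'>0$. There are $\varepsilon_0>0$ and a continuous function $\Psi$ on $[0,\varepsilon_0)$ with $\Psi(0)=0$, which is $C^1$ with $\Psi'>0$ on $(0,\varepsilon_0)$, such that $\Psi'(\psi(x))\|x\|\|\nabla\psi(x)\|\ge1$ whenever $0<\psi(x)<\varepsilon_0$ and $\|\nabla_\perp\psi(x)\|\ge c\|x\|^{\eta'}\|\nabla_r\psi(x)\|$.

Here $r$ and $\perp$ denote radial and tangential components. Regard $\rho=-\log(L(\Theta)-\lim L)$ as a definable function of $\Theta$. On $\{R>1,\ 0<L-\lim L<1\}$, put

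$$\Gamma=\log\rho-\beta\log R-KR^{-\delta}.$$

Along the trajectory, $\nabla\log\rho=(\beta\omega/s)\Theta'$. At late times with $\omega\ge2$, we have $\Gamma'\ge(2\beta-\beta-o(1))/s>0$.

Late times with $\omega<2$ are regular. For a sufficiently large fixed $K$, (25) gives at these times

$$R'>0,\qquad0<\langle\Theta,\nabla\Gamma\rangle\le Cs^{-\delta},\qquad\nabla_\perp\Gamma=\frac{\beta\omega}s\Theta'_\perp.$$

Consequently $\Gamma'>c\|\Theta'_\perp\|^2/s$ there. Thus $\Gamma$ eventually increases strictly to its finite limit $\Gamma_\infty$. Put $\psi=\Gamma_\infty-\Gamma$.

The angular speed is $\|\Theta'_\perp\|/R$. Its integral over $\{\omega\ge2\}$ is finite by (26). So is its integral over $\{\|\Theta'_\perp\|\le s^{-\delta/2}\}$. At the remaining late times,
$$\|\nabla_\perp\psi\|\ge cR^{\delta/2}\|\nabla_r\psi\|,\qquad R\|\nabla\psi\|\le C\|\Theta'_\perp\|.$$
The quoted inequality then gives

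$$-(\Psi\circ\psi)'\ge c\,\Psi'(\psi)\|\Theta'_\perp\|^2/s\ge c\|\Theta'_\perp\|/R.$$

Since $\Psi\circ\psi$ is decreasing and nonnegative, the angular length is finite. Hence $\Theta/R\to e$ for a unit vector $e$, and $\Theta/\rho^{1/\beta}\to\Theta_*:=Ne$.

**Physical time.** We have $dt/ds=e^\rho/\rho'$. Since $\rho'\ge c/s$, it follows that $t\le Cs^2e^\rho$. Conversely, for a fixed large $C_0$, the interval $[s-C_0,s]$ contains a set of regular times of length at least one. Thus $t\ge s^{-3}e^{\rho(s-C_0)}$. Because $\rho\sim(s/N)^\beta$, these bounds give $\log t\sim\rho$. This proves (5). Together with Lemma 4, it also proves part (b) of Theorem 1.

## D THE LIMITING EQUATIONS

By (25), along any sequence $s\to\infty$ on which $\omega\to1$,

$$\Theta'\to e,\qquad g=e^{-(1+o(1))\rho}. \tag{27}$$

**Lemma 5 (Tail feasibility).** *If $W_j\ne0$, then $W_j^\top x_b\le-\kappa_*$ for every $b\in\mathcal B$.*

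*Proof.* Suppose not, and define
$$\Lambda(w)=\tfrac12\sum_{b\in\mathcal B}p_by_b\phi(w^\top x_b),\qquad Q(w)=\sum_{b\in\mathcal B}\phi'(w^\top x_b).$$
By (12), $Q(w_j)\ge e^{-(1-c)\rho}$ at late times. By (4), $|a_j|\le Cg/Q(w_j)$. So $s|a_j|\to0$ along regular times.

At those times, $r_b=p_b/2+O(sg)$ on $\mathcal B$ and $r_i=O(sg)$ on $\mathcal G$. Substituting in (3) gives

$$|\Lambda(w_j)|\le Cs^2g\le Cs^5e^{-\rho},\qquad w_j'=\frac{a_j}g\nabla\Lambda(w_j)+o(1). \tag{28}$$

For large $S$, put $h=S^{-K}$ with $K$ fixed. The average of $|\omega-1|$ over $[S,3S]$ tends to zero by (26). By (27) and boundedness, so does the average of $\|\Theta'-e\|$. Fubini's theorem supplies points $s\in[S,2S]$ with

$$|\omega(s)-1|+|\omega(s+h)-1|+\frac1h\int_s^{s+h}\|\Theta'-e\|\longrightarrow0.$$

Both $s$ and $s+h$ are regular. With $e_j=W_j/N\neq0$, we have $w_j(s+h)-w_j(s)=h(e_j+o(1))$. At $s$, (28) gives $\nabla\Lambda=(g/a_j)(e_j+o(1))$, where $g/|a_j|\ge cQ$.

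For large $K$, the bound on $\phi''/\phi'$ shows that $\nabla\Lambda$ varies by $o(Q(w_j(s)))$ within distance $h$ of $w_j(s)$. Therefore

$$|\Lambda(w_j(s+h))-\Lambda(w_j(s))|\ge chQ(w_j(s))\ge cS^{-K}e^{-(1-c)\rho(s)}.$$

This contradicts the first bound in (28), applied at both endpoints. □

By (26), choose a sequence $s\to\infty$ with $\omega\to1$. Pass to a subsequence on which each $a_j$ has a constant sign $\sigma_j$, counting zero as positive, and on which

$$NF_{ji}/g\to c_{ji},\qquad\phi'(z_{ji})\to u_{ji}.$$

These quantities are bounded by (4) and $\phi'\le1$. Each $u_{ji}$ is a subgradient of ReLU at $W_j^\top x_i$. Since $N\Theta'\to\Theta_*$, equation (3) gives the first identity in (6).

By (19) and (23), $a_j\dot a_j\approx\operatorname{sign}(a_j)\sum_{i\in\mathcal G}F_{ji}y_iz_{ji}$. Multiplying by $N/(g\rho^{1/\beta})$ gives

$$A_j^2=\sigma_j\sum_{i\in\mathcal G}c_{ji}y_iW_j^\top x_i. \tag{29}$$

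If $W_j=0$, then $A_j=0$, and we reset every $c_{ji}$ of that neuron to zero.

If $b\in\mathcal B$ and $W_j^\top x_b<-\kappa_*$, then (12) and (27) give $F_{jb}=o(g)$, so $c_{jb}=0$. With Lemma 5, this proves (7). Now take the inner product of the first identity in (6) with $W_j$ and subtract (29). This gives the second identity in (6).

Let $i\in\mathcal G$. If $W_j^\top x_i<0$, then $F_{ji}\le Cs^2g\phi'(z_{ji})=o(g)$, so $c_{ji}=0$. Since $q_i\to\infty$, some fixed neuron has $y_ia_j\phi(z_{ji})\ge1$ along a further subsequence. For this neuron, $\sigma_j=y_i$ and $\phi(z_{ji})\ge1/s$, so $W_j^\top x_i\ge0$. If $\beta<2$, then $|a_j|\ge c/s$ and (4) give $\phi'(z_{jb})\le Csg$ for $b\in\mathcal B$. Hence $W_j^\top x_b\le-\kappa$, and $W_j\ne0$.

Finally let $\beta=2$. By (17), we may assume that $N\sqrt\rho\,r_i/g\to\lambda_i$ for $i\in\mathcal G$. Then $c_{ji}=\lambda_i|A_j|u_{ji}$, and (29) becomes the second identity in (8). By (13), $q_i/\rho\to y_if^{\rm ReLU}_{\Theta_*}(x_i)$. This limit is at least one by (17) and (27). If it exceeds one, then $\lambda_i=0$. Its positivity also supplies a nonzero neuron with $\sigma_j=y_i$ and $W_j^\top x_i>0$. Theorem 1 is proved. □

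## E PROOFS OF THE EXAMPLE AND THE HEAVY-TAIL CONSEQUENCES

### E.1 Proof of Proposition 1

The third coordinate $x^{(3)}$ separates the data. Large multiples of $\phi(x^{(3)})-\phi(-x^{(3)})$ therefore have arbitrarily small loss.

Start within distance one of
$$(a_1,w_1)=(M,(-M,-M,0)),\qquad(a_2,w_2)=(-M,(M,-M,0)).$$
In this proof, $o(\cdot)$ refers to $M\to\infty$, uniformly in time and in the start. Constants do not depend on $M$. Initially $4L=2\log2+o(1)$.

Reflecting the first and third coordinates exchanges $x_i$ with $x_{5-i}$. We can therefore treat the two neurons symmetrically. For the first, write $a,w,z_i,F_i$ without the neuron index. Consider the conditions

$$a>0,\qquad F_3<F_2/7,\qquad\phi(z_3)<\phi(z_2)/2, \tag{30}$$

together with their mirror images for the second neuron. They hold initially by (12). Work up to their first failure.

Convexity of $\ell$ gives $\ell(q_2)+\ell(q_3)\ge2\log2-(q_2+q_3)/2$. Under (30),

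$$-(q_2+q_3)\ge\tfrac12\big[a_1\phi(z_{12})+|a_2|\phi(z_{23})\big]>0.$$

Since the loss decreases, $q_1$ and $q_4$ stay large, while $q_2$, $q_3$ and $a\phi(z_2)$ are $o(1)$. In particular, $a\phi(z_1)\ge1$ and $r_3/r_2=1+o(1)$.

Write $w=(-v,\,v-U,\,25h)$, so that $U(0)=2M+O(1)$. By (3) and (30),

$$\dot U=\tfrac12(F_1+F_2-3F_3+5F_4)\ge\tfrac14\sum_iF_i,\qquad\dot h=\tfrac1{625}\sum_iF_i.$$

Hence $U$ increases, $\|w\|\le CU$ and $|h|\le U/100$. By (13), $a\dot a\le CU\dot U$, so $a\le CU$.

It follows that $\phi(z_1)\ge c/U$ and $\phi(z_2)=o(\phi(z_1))=o(U)$. Thus $z_1\ge-o(U)$ and $z_2\le o(U)$. The preactivations are

$$z_1=\tfrac52v-U+h,\quad z_2=\tfrac32v-U-h,\quad z_3=\tfrac12v-U+h,\quad z_4=-\tfrac12v-U-h.$$

We obtain $0.39U\le v\le0.68U$, and therefore

$$-U\le z_3\le-0.65U,\qquad z_2\ge z_3+U/3\ge\tfrac23z_3,\qquad z_4\le-U. \tag{31}$$

By (12), both $\phi(z_3)/\phi(z_2)$ and $F_3/F_2$ are $o(1)$. Also $a\ge c/U$. So for large $M$, (30) never fails. One of $q_2,q_3$ is always negative, and Theorem 1 gives $\mathcal G=\{1,4\}$ and $\mathcal B=\{2,3\}$.

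Only the first neuron is positive, so Theorem 1 gives $W_1\ne0$ and $W_1^\top x_1\ge0\ge W_1^\top x_2$. By (31) and $U\ge c\|w\|$, we have $W_1^\top x_3<W_1^\top x_2$ and $W_1^\top x_4<0$. Hence $c_{13}=c_{14}=0$ and $W_1=c_{11}x_1-c_{12}x_2$. Since $x_1^\top x_2>0$, both coefficients must be positive. Equations (7), (29) and (6) now give

$$W_1^\top x_2=-\kappa_*,\qquad A_1^2=c_{11}W_1^\top x_1,\qquad\|W_1\|^2-A_1^2=\kappa_*c_{12}.$$

For $\alpha<2$, we have $A_1=0$. For $\alpha\ge2$, the margin constraint on $x_1$ gives $A_1>0$. The table follows. □

### E.2 Proof of Corollary 1

Since $A=0$, the function $f^{\rm ReLU}_{\Theta_*}$ vanishes identically, which gives the first claim. By (6), $\|W_j\|^2=\kappa\sum_b\nu_{jb}$. A nonzero neuron therefore has some $\nu_{jb}>0$. This pair is harmful and attains equality in (7).

If both labels are learned, there are nonzero neurons of both signs. Their harmful examples have opposite labels.

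Under the last hypothesis, (29) shows that $W_j$ satisfies the half-space constraint in (10) with equality. Then (6) and (7) are the KKT conditions of this strictly convex program. □

### E.3 Proof of Corollary 2

The inputs are linearly independent, so Theorem 1 applies. Suppose that all clean examples are learned and $\mathcal B\ne\emptyset$. By Corollary 1, the sets $\mathcal B_+$ and $\mathcal B_-$ of missed examples with labels $+1$ and $-1$ are both nonempty.

Choose a nonzero neuron with $\sigma_j=1$. Put $c_i=\varsigma^2c_{ji}/\kappa$, $M=W_j^\top\mu/\kappa$ and $\varepsilon=1/(5\sqrt k)$. Projecting $W_j$ orthogonally to $\mu$ and using (6) gives

$$(1-\varepsilon)\|c\|^2\le\sum_{b\in\mathcal B_-}c_b\le\sqrt k\,\|c\|. \tag{32}$$

Therefore $W_j^\top x_i/\kappa=\tilde y_iM+y_ic_i+e_i$, where $|e_i|\le\varepsilon\|c\|\le1/4$.

All missed examples are flipped. Applying (7) on $\mathcal B_+$ gives $M\ge3/4$. Applying it on $\mathcal B_-$ then gives $c_b\ge3/2$ for every $b\in\mathcal B_-$. Thus $(1-\varepsilon)\|c\|^2\ge\frac65\sum_{\mathcal B_-}c_b>0$, contradicting (32). □

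## F PROOF OF THE GENERIC GAUSSIAN RESULT

Fix a trajectory as in Theorem 2, with $\mathcal B\ne\emptyset$. Every $W_j$ is nonzero, so (7) holds for every neuron. For Gaussian smoothing, $\phi'$ is strictly increasing and $\phi''$ is bounded. Both $\phi'/\phi$ and $\phi''/\phi'$ are asymptotic to $2|z|/\kappa^2$ as $z\to-\infty$.

Let $v_i$ be the parameter vector with blocks $y_i([W_j^\top x_i]_+,\,A_ju_{ji}x_i)$. Let $n_{jb}$ have $x_b$ in the block of $w_j$ and zeros elsewhere. Equations (6)–(8) give

$$\Theta_*=\sum_i\lambda_iv_i-\sum_{j,b}\nu_{jb}n_{jb},\qquad N^2=2\sum_i\lambda_i+\kappa\sum_{j,b}\nu_{jb}. \tag{33}$$

### F.1 Convergence of the normalized velocity

Put $\chi=\|\Theta'-e\|$. We show that $\chi\to0$.

Linear independence and (3) give $NF_{ji}/g=c_{ji}+O(\chi)$ at all late times. Every learned example has a neuron whose gate $\phi'(z_{ji})$ tends to one. It follows that

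$$N\sqrt\rho\,r_i/g=\lambda_i+O(\chi)+o(1)\quad(i\in\mathcal G),\qquad\phi'(z_{ji})=u_{ji}+O(\chi)+o(1)\quad(\lambda_i>0). \tag{34}$$

The learned residuals $r_i$ and the tails $T_{jb}$ are all $O(g/s)$. Differentiating $L$ twice therefore gives $\|\nabla^2L\|\le Csg$, and hence $\|\Theta''\|\le Cs$.

Also $E=\sum_{\mathcal G} r_i-\sum\sigma_jy_bT_{jb}+o(g/s)$. With (33) and (34), this yields

$$\sqrt\rho\,E/g=N/2+O(\chi)+o(1). \tag{35}$$

At regular times, (25) gives $1/\omega=1-\chi^2/2+o(1)$. Thus $\omega\ge1+\chi^2/2-o(1)$, and this inequality also holds at irregular times.

Fix a small $\varepsilon>0$; constants below do not depend on it. Let $(s_1,s_2)$ be a late component of $\{\chi>\varepsilon\}$. By (26), its length is $h=o(s_1)$. Write $\Delta$ for increments over this interval, and put $\rho_1=\rho(s_1)$.

Consider indices with $\lambda_i>0$ or $c_{jb}>0$. At both endpoints, (34) and (35) place the ratios $r_i/E$ and $\phi'(z_{jb})/E$ within a factor $1+O(\varepsilon)$ of fixed positive constants. Taking logarithms gives

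$$\Delta q_i=\Delta\rho+O(\varepsilon),\qquad\sqrt{\rho_1}\,\Delta z_{jb}=-\tfrac\kappa2(1+o(1))\Delta\rho+O(\varepsilon).$$

Expanding the increments of the products $a_j\phi(z_{ji})$ also gives

$$\Delta q_i=\sqrt{\rho_1}\big[\langle v_i,\Delta\Theta\rangle+o(h)+O(Z)\big],\qquad Z=\sum_{j}\sum_{i:\lambda_i>0}\big|\Delta\big(\phi(z_{ji})-u_{ji}z_{ji}\big)\big|.$$

Moreover, $\Delta\rho=(2\sqrt{\rho_1}/N)(1+o(1))\int\omega\,ds$. Combining these identities with the weights in (33),

$$Nh\ge\langle\Theta_*,\Delta\Theta\rangle=N(1+o(1))\int_{s_1}^{s_2}\omega\,ds+o(h)+O(Z+\varepsilon/s_1).$$

Insert the lower bound on $\omega$. Since $\chi\ge\varepsilon$ on the interval, the terms $o(h)$ can be absorbed. We obtain

$$\int_{s_1}^{s_2}\chi^2\,ds\le C(Z+\varepsilon/s_1). \tag{36}$$

We apply (36) twice. For fixed $u\in[0,1]$, the oscillation of $\phi(z)-uz$ on $\{|\phi'(z)-u|\le C\varepsilon\}$ tends to zero with $\varepsilon$. For $u\in\{0,1\}$ this uses $\phi(z)-[z]_+\to0$ as $|z|\to\infty$. So $Z$ is uniformly small when $\varepsilon$ is small.

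Suppose that a gate with $\lambda_i>0$ differs from $u_{ji}$ by at least $\zeta>0$ at arbitrarily late times. Gates are Lipschitz in $s$, so (34) gives $\chi\ge c\zeta$ on intervals of length $c\zeta$. For small $\varepsilon$, this contradicts (36). Hence these gates converge.

It follows that $Z=o(h)$, so this term can also be absorbed in (36). Suppose that $\chi\ge\zeta$ at arbitrarily late times. Since $\|\Theta''\|\le Cs$, the corresponding components have $\int\chi^2\ge c\zeta^3/s_1$. For small $\varepsilon$, this contradicts the remaining bound $C\varepsilon/s_1$. Thus $\chi\to0$.

Now (35) gives $dt/d\rho=E/g^2\sim N^2e^\rho/(4\rho)$. Hence $t\sim N^2e^\rho/(4\rho)$ and $t\sqrt\rho\,g\to N/2$. We conclude that

$$\Big(\frac\Theta{\sqrt{\log t}},\ \ (2t\log t\;r_i)_{i\in\mathcal G},\ \ (2t\sqrt{\log t}\,F_{ji})_{j,i}\Big)\longrightarrow(\Theta_*,\lambda,c). \tag{37}$$

### F.2 The exceptional initializations form a null set

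Fix a reference trajectory whose limit in (37) has some $\nu_{jb}<0$, and put

$$\mathcal H=\tfrac12\sum_i\lambda_iv_iv_i^\top+\kappa^{-1}\sum_{j,b}\nu_{jb}n_{jb}n_{jb}^\top.$$

Move only $w_j$, orthogonally to every input except $x_b$. The quadratic form of $\mathcal H$ is negative in this direction. Let $-\gamma<0$ be the smallest eigenvalue of $\mathcal H$, and let $\Pi$ be its eigenprojection.

For small $\varepsilon$ and large $T$, let $\mathcal S_T$ be the set of trajectories with the same partition whose quantities in (37) stay within $\varepsilon$ of the reference limit for $t\ge T$. Take $\Theta,\tilde\Theta\in\mathcal S_T$ and put $X=\Theta-\tilde\Theta$. We claim that, uniformly,

$$t\dot X=-\mathcal HX+O(\varepsilon\|X\|)\qquad(t\ge T). \tag{38}$$

A learned example contributes
$$(r_i-\tilde r_i)\nabla q_i+\tilde r_i(\nabla q_i-\nabla\tilde q_i)$$
to $\dot X$. The second term is $O(\|X\|/(t\sqrt{\log t}))$. For the first, the mean value theorem gives
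$$r_i-\tilde r_i=-\frac{\lambda_i+O(\varepsilon)}{2t\log t}(q_i-\tilde q_i).$$
If $\lambda_i=0$, the contribution is therefore $O(\varepsilon\|X\|/t)$.

If $\lambda_i>0$, the gates of both trajectories are within $O(\varepsilon)$ of $u_{ji}$. By monotonicity, so are all intermediate values of $\phi'$. Hence
$$\nabla q_i=\sqrt{\log t}\,(v_i+O(\varepsilon)),\qquad q_i-\tilde q_i=\sqrt{\log t}\,\big(\langle v_i,X\rangle+O(\varepsilon\|X\|)\big).$$
This gives the first sum in $\mathcal H$.

For a missed pair, the main term is $r_by_ba_j\phi''(\bar z)\langle n_{jb},X\rangle n_{jb}$, with $\bar z$ between the two preactivations. Monotonicity of $\phi'$, the definition of $\mathcal S_T$ and (7) give
$$t\,r_b|a_j|\phi''(\bar z)=c_{jb}/\kappa+O(\varepsilon).$$
The remaining terms come from the differences in $r_b$ and $a_j$ and from the readout equation. They are $O(\|X\|/(t\log t))$, because $\phi$ and $\phi'$ are $O(1/(t\log t))$ on missed pairs. This proves (38).

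For small $\varepsilon$, the spectral gap above $-\gamma$ makes the cone $\{\|\Pi X\|\ge\|X-\Pi X\|\}$ forward invariant under (38). A nonzero solution in this cone grows at least like $t^{\gamma/2}$. But $\|X\|=O(\sqrt{\log t})$. So distinct members of $\mathcal S_T$ satisfy
$$\|\Pi X(T)\|<\|X(T)-\Pi X(T)\|.$$
Their positions at time $T$ thus lie on a Lipschitz graph of positive codimension. The time-$T$ flow map is a $C^1$ diffeomorphism onto its image, so their initializations form a null set.

There are finitely many partitions. By the Lindelöf property, countably many reference neighborhoods cover all limits with a negative multiplier. By (37), each corresponding trajectory belongs to one of the sets $\mathcal S_T$ for a large integer $T$. A countable union of null sets is null, which proves Theorem 2. □
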